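\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ties}{\mathsf{ties}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Sharp Minimax Risk for Shuffled Linear Regression\\
When the Coefficients May Depend on the Design}
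\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study permutation recovery in the model $y=\Pi_*X\beta_*+w$, where $X$ is an $n\times d$ design with $d\le n$ and $w$ is Gaussian noise. For Gaussian $X$ and $d=o(n)$, Lufkin, Wu and Xu showed that the thresholds for exact and almost exact recovery are $\SNR=n^4$ and $n^2$, for any $\beta_*$ fixed before $X$ is drawn. We ask how much can be recovered if one design must work for all $\beta_*$. Let $\SNR=n^\gamma$ with $\gamma>2$, and let $d=n^{\delta+o(1)}\to\infty$. When $\gamma+2\delta>4$, we show that the minimax expected number of mismatches for a typical Gaussian design, over randomized estimators, is asymptotic to $\min\{n,\gamma d/(\gamma+2\delta-4)\}$. For $\delta=1$ we prove a matching lower bound for every design with $\norm{X}_F^2\le 2nd$. In particular, if $d/n\to\rho>0$, the smallest fraction of mismatches that such a design can guarantee tends to $\min\{1,\rho\gamma/(\gamma-2)\}$, and Gaussian designs attain it.
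\end{abstract}

\section{Introduction}

In shuffled linear regression one observes a design matrix $X\in\reals^{n\times d}$, with rows $x_1,\dots,x_n$, and the responses
\begin{equation}\label{eq:model}
y=\Pi_*X\beta_*+w,\qquad w\sim\calN(0,\sigma^2I_n).
\end{equation}
Both the coefficient vector $\beta_*$ and the permutation matrix $\Pi_*$ are unknown. We identify a permutation matrix $\Pi$ with the permutation $\pi$ for which $(\Pi v)_j=v_{\pi(j)}$, and we measure error by the number of mismatches
\[
\err(\hat\Pi,\Pi_*)\triangleq|\{j:\hat\pi(j)\ne\pi_*(j)\}|=n-\ip{\hat\Pi}{\Pi_*}.
\]

Let $\SNR\triangleq\norm{\beta_*}^2/\sigma^2$. Sharpening \cite{PWC18}, Lufkin, Wu and Xu \cite{LWX24} proved that for a standard Gaussian design with $d=o(n)$, maximum likelihood makes no mismatches with high probability if $\SNR\ge n^{4+\epsilon}$, and $o(n)$ mismatches if $\SNR\ge n^{2+\epsilon}$. Neither exponent can be lowered. Their bounds are uniform in $\beta_*$, but the probability includes the draw of $X$, so the set of bad designs may change with $\beta_*$. In the terminology that they recall from unlabeled sensing, this is a ``for any'' guarantee. The stronger ``for all'' guarantee asks one design to work for every $\beta_*$. It is the relevant notion when a design is built once and reused, or when the coefficients were selected after looking at $X$.

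This paper determines how far the theorem of \cite{LWX24} extends in that direction. Fix $\gamma>2$ and normalize $\sigma=n^{-\gamma/2}$, so that $\SNR\ge n^\gamma$ means $\norm{\beta_*}\ge1$. Our object is the fixed-design minimax risk
\begin{equation}\label{eq:risk}
R(X)\triangleq\inf_{\hat\Pi}\ \sup_{\Pi_*,\ \norm{\beta_*}\ge1}\ \E\,\err(\hat\Pi,\Pi_*).
\end{equation}
The estimator may be randomized. The expectation is over the noise and the estimator, and $X$ is held fixed.

One obstruction is immediate. Some unit vector $\beta_*$ makes $d$ entries of $X\beta_*$ equal, and so $R(X)\ge d-1$. Our results show that at polynomial $\SNR$ this count of degrees of freedom is in general not the answer. For example, take $\SNR=n^6$, well above the exact recovery threshold. A Gaussian design with $d=\sqrt n$ then has $R(X)\sim2d$. For $d=n/3$ it has $R(X)\sim n/2$, and no design of the same power does better. We find the asymptotic value of $R(X)$ for Gaussian designs whenever $d\to\infty$, $d\le n$, and $d^2\,\SNR$ exceeds $n^4$ by a power of $n$. We also show that Gaussian designs are asymptotically optimal under a power constraint when $d=n^{1-o(1)}$.

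\section{Feasible permutations and a minimum-norm estimator}

Let $\tau\triangleq\sigma\log n$, and define the set of \emph{feasible} permutations
\[
\calF(y)\triangleq\{\Pi:\ \norm{y-\Pi X\beta}_\infty\le\tau\norm{\beta}\text{ for some }\beta\ne0\}.
\]
For every $X$, $\Pi_*$ and $\norm{\beta_*}\ge1$, the truth is feasible except with probability $2ne^{-(\log n)^2/2}$.

Feasible permutations can be far apart. If $n$ is even and $d>n/2$, then for any fixed-point-free involution $\Pi$ the equation $X\beta=-\Pi X\beta$ has a nonzero solution. The pairs $(I_n,\beta)$ and $(\Pi,-\beta)$ then produce the same data, although the two permutations disagree everywhere. In this range we cannot proceed by first estimating $\beta_*$. Instead we hedge over the whole feasible set. Let $\bar P$ be the point of smallest Frobenius norm in the convex hull of $\calF(y)$, write $\bar P=\sum_{\Pi\in\calF(y)}Q(\Pi)\Pi$ for a probability distribution $Q$, and output
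\begin{equation}\label{eq:estimator}
\hat\Pi\sim Q.
\end{equation}
If $\calF(y)$ is empty, the output is arbitrary. We make no claim about running time.

The error of this estimator is controlled by small tuples of feasible permutations. Given $\pi_1,\dots,\pi_K$, let $m_j\triangleq|\{\pi_1(j),\dots,\pi_K(j)\}|$ be the number of distinct rows that they assign to response $j$. Call $\sum_j(1-1/m_j)$ the \emph{spread} of the tuple. Let $k_K(X)$ be the largest spread of a $K$-tuple from $\calF(y)$, over all $y\in\reals^n$.

\begin{lemma}\label{lem:estimator}
For every $X$ and $K\ge2$, the worst-case risk of \eqref{eq:estimator} is at most $\frac{K}{K-1}k_K(X)+o(1)$.
\end{lemma}

\begin{proof}
Infeasibility of $\Pi_*$ contributes $o(1)$ to the risk. If $\Pi_*$ is feasible, minimality of $\bar P$ gives $\ip{\bar P}{\Pi_*}\ge\norm{\bar P}_F^2$. Conditionally on $y$, draw $\Pi_1,\dots,\Pi_K$ independently from $Q$. Then
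\[
\E_Q\,\err(\hat\Pi,\Pi_*)\le n-\norm{\bar P}_F^2=\E_Q\,\err(\Pi_1,\Pi_2)
=\frac{K}{K-1}\,\E_Q\Big[\frac1{K^2}\sum_{l,l'}\err(\Pi_l,\Pi_{l'})\Big].
\]
The bracket equals $\sum_j(1-\sum_ip_{ji}^2)$, where $p_{ji}$ is the fraction of $l$ with $\pi_l(j)=i$. By Cauchy--Schwarz, $\sum_ip_{ji}^2\ge1/m_j$, so the bracket is at most the spread.
\end{proof}

\section{Main results}

Throughout, $\gamma>2$ is fixed, $n\to\infty$, and
\[
1\le d\le n,\qquad \frac{\log d}{\log n}\to\delta\in[0,1].
\]
We write $o_P(1)$ for a quantity that tends to zero in probability over $X$.

\begin{theorem}\label{thm:gauss}
Let $X$ have independent $\calN(0,1)$ entries.
\begin{enumerate}
\item[(a)] Growing dimension: If $d\to\infty$ and $\gamma+2\delta>4$, then
\[
R(X)=(1+o_P(1))\min\Big\{n,\ \frac{\gamma}{\gamma+2\delta-4}\,d\Big\}.
\]
\item[(b)] Fixed dimension: If $d\ge2$ is fixed, $\gamma>4$, and $\frac{\gamma(d-1)}{\gamma-4}$ is not an integer, then
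\[
R(X)=\Big\lfloor\frac{\gamma(d-1)}{\gamma-4}\Big\rfloor+o_P(1).
\]
\item[(c)] Lower $\SNR$: If $\gamma+2\delta\le4$ and $\gamma<4$, then $R(X)=n^{2-\gamma/2+o_P(1)}$.
\end{enumerate}
The estimator \eqref{eq:estimator} attains all three upper bounds.
\end{theorem}

Our second result applies to every design. Some normalization is needed, because scaling up $X$ has the same effect as lowering the noise. We use a power constraint that Gaussian designs satisfy with high probability.

\begin{theorem}\label{thm:all}
If $\delta>0$, then uniformly over all $X\in\reals^{n\times d}$ with $\norm{X}_F^2\le2nd$,
\[
R(X)\ge(1-o(1))\min\Big\{n,\ \frac{\gamma}{\gamma-2\delta}\,d\Big\}.
\]
\end{theorem}

At $\delta=1$ the two theorems match. In particular, they settle the linear regime.

\begin{corollary}\label{cor:linear}
If $d/n\to\rho\in(0,1]$, then
\[
\inf_{\norm{X}_F^2\le2nd}\frac{R(X)}{n}\ \to\ \min\Big\{1,\ \frac{\rho\gamma}{\gamma-2}\Big\},
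\]
and for Gaussian $X$ the ratio $R(X)/n$ converges in probability to the same limit.
\end{corollary}

Let us compare these statements with \cite[Theorem 1]{LWX24}. Almost exact recovery survives in the ``for all'' form: for every $\gamma>2$ and $d=o(n)$, a Gaussian design has $R(X)/n=o_P(1)$ (see Section~\ref{sec:upper}). Here the assumption $d=o(n)$ is necessary. Exact recovery is lost as soon as $d\ge2$, and Theorem~\ref{thm:gauss} says by how much. In the linear regime with $\rho<1$, a positive expected fraction of the permutation can be guaranteed if and only if $\gamma>2/(1-\rho)$. Beyond that point the optimal error decreases continuously from $1$ to $\rho$ as $\gamma\to\infty$. The formula also holds for $\rho>1/2$, where $\beta_*$ is not identifiable.

All our lower bounds use a single unit vector $\beta_*$, and they remain valid if $\beta_*$ is revealed to the estimator. Since the upper bounds match, ignorance of $\beta_*$ has no first-order cost in parts (a) and (b). What matters is the number of near ties in $X\beta_*$.

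The constant in part (a) has a simple heuristic explanation. For a given $\beta$ and $k\gg n^2\sigma$, the vector $X\beta$ has $k$ ties at resolution $\sigma$ with probability about $(n^2\sigma/k)^k$. There are about $\sigma^{-d}$ directions to try. Equating the two gives $k\approx\gamma d/(\gamma+2\delta-4)$. The proofs have to show that these ties do occur, that for $\delta=1$ no design avoids them, and that distant values of $\beta$ cause no further loss.

\section{Further related work}

The ``for all'' formulation goes back to Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV18}. They showed that without noise a generic design identifies every $\beta_*$ when $n\ge2d$, and that this number of measurements is needed. Their target is $\beta_*$, which is also the target of \cite{HSS17}. Pananjady, Wainwright and Courtade \cite{PWC17} give fixed-design minimax bounds for the denoised vector $\Pi_*X\beta_*$.

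For the permutation, the results of \cite{PWC18,LWX24} average over the design. So do the thresholds for the planted matching problem that arises when $\beta_*$ is known \cite{KNW22,WWXY22}. Collier and Dalalyan \cite{CD16} treat deterministic features under a separation assumption, which rules out the ties studied here. Recently Gong, Wu and Xu \cite{GWX26} studied detection and the estimation of $\beta_*$ in the Gaussian model, with $\beta_*$ independent of $X$. We know of no earlier determination of \eqref{eq:risk}.

Several ideas in the proofs are borrowed. Our bound on the spread is analogous to bounds on the agreement among a few codewords in list decoding \cite{ST20,CZ25}. Its proof reveals rows in a random order, as in Radhakrishnan's proof of Br\'egman's theorem \cite{Rad97}. Theorem~\ref{thm:all} uses Forster's transform \cite{For02} and determinantal sampling \cite{KT12}, through a form of the inverse-moment identity in \cite[Theorem 1]{FSS20}. Section~\ref{sec:planted} uses the standard reduction of a second moment to the overlap of two independent directions.

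\section{Proofs of Theorems~\ref{thm:gauss} and~\ref{thm:all}}

Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:every} proves Theorem~\ref{thm:all}, which also gives the lower bound in Theorem~\ref{thm:gauss}(a) for $\delta=1$. Section~\ref{sec:planted} proves the remaining lower bounds. The auxiliary lemmas are proved in Appendix~\ref{app}. We always take $n$ sufficiently large. Constants $C,c>0$ may depend on $\gamma$, $\delta$ and the fixed parameters $K$ and $\epsilon$, and may change from line to line. A \emph{dyadic} number is an integer power of two.

\subsection{Upper bounds for Gaussian designs}\label{sec:upper}

The main step is the following bound on the spread.

\begin{proposition}\label{prop:spread}
Fix $K\ge2$. With probability $1-o(1)$, the number $k=k_K(X)$ is zero or satisfies
\begin{equation}\label{eq:spread}
k\log\frac{k}{n^2\tau}\le d\log\frac1\tau+C\big((k+d)\log\log n+\log n\big).
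\end{equation}
\end{proposition}

The $K$ coefficient vectors behind a feasible tuple may be nearly linearly dependent, at several different scales. A direct union bound at resolution $\tau$ does not handle this. We prove a bound that holds at every resolution, and then choose the resolution according to $y$.

For dyadic $s\in[\tau,1]$, define the grid
\[
G_s\triangleq\Big\{b\in\frac{s}{\sqrt d\,\log^2n}\,\Z^d:\ \norm b\le2\Big\}.
\]

\begin{lemma}\label{lem:round}
The event $\calE_1\triangleq\{\max_i\norm{x_i}^2\le8d\log n\}$ has probability $1-o(1)$. On $\calE_1$, for every $s\le 1$ and every $\norm\beta\le1$, there is $b\in G_s$ with $\norm{b-\beta}\le1/2$ and $\norm{X(b-\beta)}_\infty\le s/8$.
\end{lemma}

Next we define a score that rewards repeated values. Fix a nonempty $I\subset[n]$, a scale $s$, and $B=(b_1,\dots,b_K)\in G_s^K$. Put
\[
z_{il}\triangleq\ip{x_i}{b_l},\qquad
t_l\triangleq\operatorname{dist}\big(b_l,\operatorname{span}(b_1,\dots,b_{l-1})\big),\qquad
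\calL\triangleq\{l:t_l\ge s\}.
\]
For a linear order $\prec$ on $I$, let $N_i(z,r)$ count the pairs $(i',l')\in I\times[K]$ with $i'\prec i$ and $|z_{i'l'}-z|\le r$. With the convention $0/0=0$, set
\[
F_{il}\triangleq1+\frac{t_l}{s}\cdot\frac{N_i(z_{il},s)}{N_i(z_{il},2t_l)},\qquad
W(I,s,B)\triangleq\E_\prec\prod_{i\in I}\prod_{l\in\calL}F_{il},
\]
where $\E_\prec$ averages over a uniformly random order.

\begin{lemma}\label{lem:score}
With probability $1-o(1)$, the following event $\calE_2$ holds: for all $I$, $s$ and $B$ as above,
\[
\log W(I,s,B)\le d\sum_{l\in\calL}\log\frac{t_l}{s}+\log\binom n{|I|}+C\big(|I|+d\log\log n+\log n\big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
We work on $\calE_1\cap\calE_2$. Let $\pi_1,\dots,\pi_K\in\calF(y)$ have spread $k>0$, with witnesses $\beta_1,\dots,\beta_K$. Relabel so that $\beta_1$ has the largest norm, and divide $y$ and all $\beta_l$ by that norm. Then
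\begin{equation}\label{eq:normalized}
\norm{\beta_1}=1,\qquad\norm{\beta_l}\le1,\qquad\norm{y-\Pi_lX\beta_l}_\infty\le\tau\quad\text{for all }l.
\end{equation}
Let $J\triangleq\{j:m_j\ge2\}$, so that $k\le|J|\le2k$. The permutations agree outside $J$. Hence the set $I\triangleq\pi_l(J)$ does not depend on $l$.

\emph{Choice of scale.} For $j\in J$, let $M_j(r)\triangleq|\{j'\in J:|y_{j'}-y_j|\le r\}|$, and define
\[
\Psi(r)\triangleq\sum_{j\in J}\Big(1-\frac1{m_j}\Big)\log\frac{M_j(r)}{r}-d\log\frac1r .
\]
Let $\calR$ be the set of dyadic numbers in $[4\tau,16]$, and let $r_*$ maximize $\Psi$ over $\calR$. Evaluating $\Psi$ at the smallest element of $\calR$ and using $1\le M_j\le2k$, we get
\begin{align}
\Psi(r_*)&\ge(k-d)\log\frac1\tau-Ck,\label{eq:psi-low}\\
\Psi(r)&\le k\log k+C(k+d)\qquad\text{for }r\in[1/2,16].\label{eq:psi-top}
\end{align}
We claim that
\begin{equation}\label{eq:psi-claim}
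\Psi(r_*)\le k\log k+\log\binom n{|J|}+C\big(k+d\log\log n+\log n\big).
\end{equation}
Since $\log\binom n{|J|}\le2k\log(en/k)$, the bounds \eqref{eq:psi-low} and \eqref{eq:psi-claim} imply \eqref{eq:spread}.

If $r_*\ge1/2$, the claim follows from \eqref{eq:psi-top}. Otherwise let $s\triangleq2r_*\in[8\tau,1/2]$, and round each $\beta_l$ to $b_l\in G_s$ by Lemma~\ref{lem:round}. Then $t_1\ge1/2$, so $1\in\calL$, and
\begin{equation}\label{eq:close}
|z_{\pi_l(j),l}-y_j|\le s/4\qquad\text{for all }j,l.
\end{equation}
For $l\in\calL$, let $r_l$ be the dyadic number in $[3t_l,6t_l)$. Then $r_l\in\calR$ and $r_1\ge3/2$.

\emph{The score is large.} Fix $l\in\calL$ and $j\in J$, and put $i=\pi_l(j)$. By \eqref{eq:close}, a pair counted by $N_i(z_{il},2t_l)$ has the form $(\pi_{l'}(j'),l')$ with $j'\in J$ and $|y_{j'}-y_j|\le2t_l+s/2\le r_l$. Therefore
\[
N_i(z_{il},2t_l)\le KM_j(r_l).
\]
To bound the numerator, let $\mathcal O$ be the event that $i$ is not the first of the $m_j$ distinct rows among $\pi_1(j),\dots,\pi_K(j)$. It has probability $1-1/m_j$. Write $M=M_j(r_*)$, and consider the $M$ rows $\pi_l(j')$ with $j'\in J$ and $|y_{j'}-y_j|\le r_*$. The number $V$ of these rows that precede $i$ is uniform on $\{0,\dots,M-1\}$. By \eqref{eq:close}, on $\mathcal O$ we have $N_i(z_{il},s)\ge\max\{V,1\}$. As $F_{il}\ge1$ always, it follows that
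\[
\log F_{il}\ge\mathbf 1_{\mathcal O}\log\frac{t_lM_j(r_*)}{KsM_j(r_l)}-\log\frac{M}{\max\{V,1\}} .
\]
The last logarithm has mean $\frac1M\log\frac{M^{M+1}}{M!}\le2$. Using $t_l/s\ge r_l/(12r_*)$, we obtain
\[
\E_\prec\log F_{il}\ge\Big(1-\frac1{m_j}\Big)\log\frac{M_j(r_*)/r_*}{M_j(r_l)/r_l}-C .
\]
Sum over $j\in J$ and $l\in\calL$, and apply Jensen's inequality:
\[
\log W(I,s,B)\ge\sum_{l\in\calL}\Big(\Psi(r_*)-\Psi(r_l)+d\log\frac{r_l}{r_*}\Big)-Ck .
\]

\emph{Conclusion.} Since $t_l/s\le r_l/r_*$, comparison with $\calE_2$ yields
\[
\sum_{l\in\calL}\big(\Psi(r_*)-\Psi(r_l)\big)\le\log\binom n{|J|}+C\big(k+d\log\log n+\log n\big).
\]
Every term on the left is nonnegative, by the choice of $r_*$. Keeping only $l=1$ and applying \eqref{eq:psi-top} to $r_1$ proves \eqref{eq:psi-claim}.
\end{proof}

We can now read off the upper bounds in Theorem~\ref{thm:gauss}. Recall that $\tau=n^{-\gamma/2+o(1)}$.

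In part (a), either $k<d$, or $\log\frac k{n^2\tau}\ge(\gamma/2+\delta-2-o(1))\log n$. Since $d\to\infty$, in both cases \eqref{eq:spread} gives $k\le(1+o(1))\gamma d/(\gamma+2\delta-4)$. Apply Lemma~\ref{lem:estimator} with an arbitrarily large fixed $K$, and use the trivial bound $\err\le n$.

For any fixed $\epsilon>0$, \eqref{eq:spread} also shows that $k\le n^{2-\gamma/2+\epsilon}$ or $k=O(d)$. This gives the upper bound in part (c). It also gives $R(X)/n=o_P(1)$ whenever $d=o(n)$.

For part (b), we combine Lemma~\ref{lem:estimator} with the following refinement, again taking $K$ arbitrarily large.

\begin{lemma}\label{lem:fixed}
If $d\ge2$, $K\ge2$ and $\gamma>4$ are fixed, then $k_K(X)\le\lfloor\gamma(d-1)/(\gamma-4)\rfloor$ with probability $1-o(1)$.
\end{lemma}

\subsection{Lower bound for every design}\label{sec:every}

For $v\in\reals^n$ and $\eta\ge0$, let $\ties_\eta(v)$ be the maximum of $\sum_A(|A|-1)$ over partitions of $[n]$ into blocks $A$ such that $|v_i-v_{i'}|\le\eta$ whenever $i,i'$ lie in the same block.

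\begin{lemma}\label{lem:ties}
For every $X$, every unit vector $\beta$ and every $\eta\ge0$, we have $R(X)\ge(1-2\eta/\sigma)\,\ties_\eta(X\beta)$.
\end{lemma}

From now on $\eta\triangleq\sigma/\log n$, so it suffices to produce ties. We build $\beta$ one digit at a time. At each digit, the $d$ degrees of freedom move about $d$ out of $k$ chosen rows exactly onto a grid, and those rows change from digit to digit. In the end a typical row has only a fraction $1-d/k$ of its digits left free. It therefore takes one of about $\sigma^{-(1-d/k)}$ values, and this number is $o(k)$ when $k$ is a constant factor below $\gamma d/(\gamma-2\delta)$.

For an arbitrary design we need two tools, so that each move is small and every row is selected equally often. The first is Forster's theorem, which we quote.

\begin{lemma}[{\cite[Theorem 4.1]{For02}}]\label{lem:forster}
Let $\tilde x_1,\dots,\tilde x_k\in\reals^{d'}$ with $k\ge d'$, and suppose that any $d'$ of them are linearly independent. Then there is an invertible matrix $A$ such that $\sum_i(A\tilde x_i)(A\tilde x_i)^\top/\norm{A\tilde x_i}^2=\frac k{d'}I_{d'}$.
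\end{lemma}

\begin{lemma}\label{lem:dpp}
Let $P$ be the orthogonal projection onto a subspace $U\subset\reals^k$, and let $\epsilon>0$. There is a random set $T\subset[k]$ with $\Prob[i\in T]=P_{ii}/(1+\epsilon)$ for every $i$ and with the following property. For each fixed $a\in\reals^k$, there is $v=v(T,a)\in U$ that agrees with $a$ on $T$ and satisfies $\E\norm v^2\le\norm a^2/\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $\epsilon\in(0,1/2)$ so small that $(1-\epsilon)^3\gamma>\gamma-2\delta$, and set
\[
k\triangleq\min\Big\{n,\Big\lfloor\frac{(1-\epsilon)^3\gamma d}{\gamma-2\delta}\Big\rfloor\Big\},\qquad
d'\triangleq\lceil(1-\epsilon)d\rceil,\qquad
p\triangleq\frac{d'}{(1+\epsilon)k}.
\]
Then $d\le k\le Cd$ and $p\ge\frac{\gamma-2\delta}{(1-\epsilon)\gamma}$. Consequently,
\begin{equation}\label{eq:p}
(1-p)\gamma/2\le\delta-c .
\end{equation}
We use the base $q\triangleq\lceil e^{\sqrt{\log n}}\rceil$. Let $H$ be the least integer with $q^{-H}\le\sigma/\log^2n$. Thus $H=\Theta(\sqrt{\log n})$, $q^H=n^{\gamma/2+o(1)}$ and $(\log n)^H=n^{o(1)}$.

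\emph{Step 1: Normalizing the design.} Keep the $k$ rows of smallest norm. They form a matrix of squared Frobenius norm at most $2kd$, which has fewer than $\epsilon d$ singular values above $\sqrt{2k/\epsilon}$. Restrict $\beta$ to a $d'$-dimensional subspace on which the operator norm is at most $\sqrt{2k/\epsilon}$, and identify this subspace isometrically with $\reals^{d'}$. Perturb the resulting matrix by at most $q^{-H}$ in operator norm, to obtain $\tilde X\in\reals^{k\times d'}$ in which any $d'$ rows are independent. Then $\norm{\tilde X}_{\rm op}\le2\sqrt{k/\epsilon}$.

Apply Lemma~\ref{lem:forster} and put $c_i=\norm{A\tilde x_i}$. The orthogonal projection $P$ onto
\[
U\triangleq\big\{(\ip{\tilde x_i}{\beta}/c_i)_{i\le k}:\ \beta\in\reals^{d'}\big\}
\]
has all diagonal entries equal to $d'/k$. Let $S$ index the $\lceil\epsilon k\rceil$ largest $c_i$. Multiplying all $c_i$ by a common factor does not change $U$, so we may assume that $c_i\ge1$ on $S$ and $c_i\le1$ off $S$. Let $\bar c_i$ be the dyadic number with $\bar c_i\le c_i<2\bar c_i$.

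The principal submatrix of $P$ indexed by $S$ has an eigenvalue of at least $d'/k$. Let $e$ be a corresponding unit eigenvector, padded with zeros, and put $u^0\triangleq\sqrt k\,Pe/\norm{Pe}\in U$. Then $\norm{u^0}^2=k$ and $\norm{u^0_S}\ge\ip{u^0}{e}\ge\sqrt{d'}$.

\emph{Step 2: Fixing the digits.} Let $T_1,\dots,T_H$ be independent copies of the set in Lemma~\ref{lem:dpp}. For $h=1,\dots,H$, choose $a^h$ as a function of $u^{h-1}$ such that
\[
\norm{a^h}_\infty\le q^{-h}\qquad\text{and}\qquad(c_i/\bar c_i)(u_i^{h-1}+a_i^h)\in q^{-h}\Z\quad\text{for all }i .
\]
Set $v^h\triangleq v(T_h,a^h)$ and $u^h\triangleq u^{h-1}+v^h$. Writing $z_i^h\triangleq(c_i/\bar c_i)u_i^h$, we have
\[
z_i^h\in q^{-h}\Z\quad\text{for }i\in T_h,\qquad\E\norm{v^h}^2\le kq^{-2h}/\epsilon .
\]
Call row $i$ \emph{good} if $|u_i^0|\le\log n$, if $|v_i^h|\le q^{-h}\log n$ for all $h$, and if $i$ belongs to at least $pH-H^{2/3}$ of the sets $T_h$. The number of sets that contain $i$ is binomial with parameters $H$ and $p$. By Chebyshev's inequality, the expected number of rows that are not good is at most
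\[
\frac{k}{\log^2n}+\frac{Hk}{\epsilon\log^2n}+\frac{k}{H^{1/3}}=o(k).
\]
Also $\E\norm{u^H-u^0}\le2q^{-1}\sqrt{k/\epsilon}=o(\sqrt k)$. By Markov's inequality, we can fix a realization in which all but $o(k)$ rows are good and $\norm{u^H_S}\ge\sqrt{d'}/2$.

\emph{Step 3: Counting values.} For a good row $i$,
\[
|z_i^H|\le3\log n,\qquad|z_i^H-z_i^h|\le4q^{-h-1}\log n\quad(0\le h\le H).
\]
Let $\zeta_h$ be a point of $q^{-h}\Z$ nearest to $z_i^H$. There are at most $9\log n$ possibilities for $\zeta_0$. Given $\zeta_h$, there are at most $3q$ possibilities for $\zeta_{h+1}$. If $i\in T_h$, then $\zeta_h=z_i^h$, so $|\zeta_{h+1}-\zeta_h|\le(4\log n+1)q^{-h-1}$ and there are at most $9\log n$ possibilities. We sum over the at most $2^H$ patterns of membership in the sets $T_h$. This shows that $\zeta_H$ lies in a set $\mathcal Z$, not depending on $i$, with
\[
|\mathcal Z|\le2^H(9\log n)^{H+1}q^{(1-p)H+H^{2/3}+1}=n^{(1-p)\gamma/2+o(1)}\le n^{\delta-c+o(1)},
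\]
where the last step uses \eqref{eq:p}.

Let $\beta$ correspond to $u^H$, so that $\ip{\tilde x_i}\beta=\bar c_iz_i^H$. Take a good row $i\notin S$. If $\bar c_i\le q^{-H-1}$, then $|\ip{\tilde x_i}\beta|\le q^{-H}$. Otherwise $\bar c_i$ is one of $O(\log n)$ dyadic numbers in $(q^{-H-1},1]$, and $\ip{\tilde x_i}\beta$ is within $q^{-H}$ of $\bar c_i\mathcal Z$. So all these values lie within $q^{-H}$ of a set of size $O(|\mathcal Z|\log n)=o(k)$.

Finally, $\norm{\tilde X\beta}\ge\norm{u_S^H}\ge\sqrt{d'}/2$, and therefore $\norm\beta\ge c$. Normalizing $\beta$ and undoing the perturbation changes the radius $q^{-H}$ to at most $Cq^{-H}\le\eta/2$. Hence
\[
\ties_\eta(X\beta/\norm\beta)\ge(1-\epsilon-o(1))k .
\]
None of the error terms depends on $X$. Apply Lemma~\ref{lem:ties} and let $\epsilon\to0$.
\end{proof}

\subsection{Lower bounds for Gaussian designs with $\delta<1$}\label{sec:planted}

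When $d$ is polynomially smaller than $n$, there is a further gain from choosing which rows to tie. We capture it by planting ties and showing that the planted design cannot be distinguished from a Gaussian one. The planting preserves the Gaussian mass of every short interval, which keeps the second moment small.

Let $\mu$ be the standard Gaussian measure on $\reals$, with density $\varphi$, and let $\lambda\triangleq\sqrt{\log\log n}$. Partition $[-\lambda,\lambda]$ into intervals, called \emph{cells}, of a common length $\ell\in[\frac{\log^2n}n,\frac{2\log^2n}n]$. Note that $\eta<\ell$, and that $\varphi$ varies by a factor of at most $2$ on each cell. Call the first $\lfloor n/2\rfloor$ rows \emph{anchors}.

Fix a unit vector $\beta$. For each cell $A$ that contains $\ip{x_i}\beta$ for some anchor $i$, take the first such anchor and a subinterval $A'\subset A$ of length $\eta$ that contains its value. We call $A'$ a \emph{window}. Define
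\[
f_\beta\triangleq\frac{\mu(A)}{\mu(A')}\mathbf 1_{A'}\quad\text{on each such cell }A,\qquad f_\beta\triangleq1\quad\text{elsewhere}.
\]
Then $0\le f_\beta\le2\ell/\eta$, and $f_\beta\,d\mu$ is a probability measure that gives each cell the same mass as $\mu$ does. We record two facts.
\begin{enumerate}
\item[(i)] Each cell has mass at least $c(\log n)^{3/2}/n$. So for any $\beta$ independent of the anchors, every cell has a window with probability $1-o(1)$.
\item[(ii)] Grouping rows by window shows that $\ties_\eta(X\beta)$ is at least the number of non-anchor rows whose values fall in windows.
\end{enumerate}

These facts already give the lower bound in part (c). Fix any unit $\beta$. Given anchors as in (i), the other rows fall in windows independently, each with probability at least $c\eta/\ell$. Since $n\eta/\ell=n^{2-\gamma/2-o(1)}\to\infty$, we get $\ties_\eta(X\beta)\ge n^{2-\gamma/2-o(1)}$ with high probability, and Lemma~\ref{lem:ties} applies.

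For parts (a) and (b), assume $\delta<1$ and $\gamma+2\delta>4$. Let $k\ge1$ be an integer such that, for a fixed $\epsilon>0$,
\begin{equation}\label{eq:k}
k=n^{\delta+o(1)},\qquad(\gamma+2\delta-4)k\le(1-\epsilon)\gamma(d-1).
\end{equation}
Among the non-anchor rows, fix $k$ disjoint groups $D_1,\dots,D_k$ of size $g\triangleq\lfloor n/(2k)\rfloor$. Define a law $\mathbb Q$ for $X$ as follows. Draw $\beta$ uniformly from the unit sphere, and draw Gaussian anchors independently of it. In each group select one row uniformly at random, and draw its component along $\beta$ from $f_\beta\,d\mu$. All remaining components and rows are standard Gaussian. The density of $\mathbb Q$ with respect to the Gaussian law is
\[
Z(X)=\E_\beta\prod_{m=1}^k\Big(\frac1g\sum_{i\in D_m}f_\beta(\ip{x_i}\beta)\Big).
\]

\begin{lemma}\label{lem:second}
Under these assumptions, $\E Z^2=1+o(1)$ for Gaussian $X$.
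\end{lemma}

Under $\mathbb Q$, on the event in (i), each selected row falls in a window with probability $\mu([-\lambda,\lambda])=1-o(1)$. By (ii) and Markov's inequality, with $\mathbb Q$-probability $1-o(1)$ there is a unit $\beta$ with $\ties_\eta(X\beta)\ge(1-o(1))k$. The existence of such a $\beta$ is a property of $X$ alone. Lemma~\ref{lem:second} shows that $\mathbb Q$ is within total variation distance $o(1)$ of the Gaussian law, so the property also holds with high probability for Gaussian $X$. By Lemma~\ref{lem:ties}, $R(X)\ge(1-o_P(1))k$.

In part (a), take $k=\lfloor(1-\epsilon)\gamma(d-1)/(\gamma+2\delta-4)\rfloor$ and let $\epsilon\to0$. In part (b), take $k=\lfloor\gamma(d-1)/(\gamma-4)\rfloor$. It satisfies \eqref{eq:k} for some $\epsilon>0$ because the ratio is not an integer. This completes the proof of Theorem~\ref{thm:gauss}. \qed

\section{Conclusions and open problems}

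We have determined the cost of asking a Gaussian design to work for all coefficient vectors, at polynomial $\SNR$ and in the regimes of Theorem~\ref{thm:gauss}. For $d=n^{1-o(1)}$, no design of the same power has an asymptotically smaller cost. Two questions remain.

First, the best design is unknown for $0<\delta<1$. When $\gamma+2\delta>4$, our results place its risk asymptotically between $\gamma d/(\gamma-2\delta)$ and $\gamma d/(\gamma+2\delta-4)$. The argument of Section~\ref{sec:planted} relies on the independence of the rows, and a structured design may have fewer ties.

Second, we have not analyzed the maximum likelihood estimator in this setting. Our estimator hedges over feasible permutations that may be far apart. We do not know whether maximum likelihood attains the risk in Corollary~\ref{cor:linear}, particularly when $\rho>1/2$.

\appendix
\section{Additional proofs}\label{app}

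\subsection{Proof of Lemma~\ref{lem:round}}

The chi-squared tail bound gives $\Prob[\norm{x_i}^2>2d+6\log n]\le n^{-2}$, so $\Prob[\calE_1]\ge1-1/n$.

Round each coordinate of $\beta$ independently to one of the two adjacent multiples of $s/(\sqrt d\log^2n)$, in such a way that $\E b=\beta$. Then $\norm{b-\beta}\le s/\log^2n\le1/2$. On $\calE_1$, Hoeffding's inequality gives
\[
\Prob\big[|\ip{x_i}{b-\beta}|>s/8\big]\le2\exp\big(-(\log n)^3/256\big)<1/n .
\]
Hence some rounding works for all rows at once. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Fix $I$, $s$, $B$ and the order $\prec$. Reveal the numbers $z_{il}$ row by row, and within a row by increasing $l$. Given the past, $z_{il}$ is Gaussian with variance $t_l^2$, and the function $N_i(\cdot,\cdot)$ is known.

Let $l\in\calL$ and $t=t_l\ge s$. Consider an interval $A$ of length $t$, and let $\nu$ be the number of entries from earlier rows that lie within distance $s$ of $A$. Then $N_i(z,2t)\ge\nu$ for all $z\in A$, and $\int_AN_i(z,s)\,dz\le2s\nu$. Thus
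\[
\int_A\frac{N_i(z,s)}{N_i(z,2t)}\,dz\le2s .
\]
Tile the line with such intervals, with one endpoint at the conditional mean. The maxima of the conditional density on these intervals sum to $\frac2t\sum_{m\ge0}\varphi(m)\le\frac3{2t}$. So the conditional expectation of $F_{il}$ is at most $4$. Taking conditional expectations successively and then averaging over $\prec$, we get
\begin{equation}\label{eq:EW}
\E W(I,s,B)\le4^{K|I|}.
\end{equation}

Next we count grid points. Let $E$ be a subspace of dimension at most $K$, and let $t\ge s$. The ball of radius $2$ in $E$ can be covered by $(5/s)^K\le n^C$ balls of radius $s$. A point of $G_s$ within distance $t$ of $E$ is within $2t$ of one of their centers. By comparing volumes, a ball of radius $2t$ in $\reals^d$ contains at most $(Ct\log^2n/s)^d$ points of $G_s$. Splitting the distance to $E$ into $O(\log n)$ dyadic ranges, we obtain
\[
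\sum_{b\in G_s}\Big(\frac s{\max\{s,\operatorname{dist}(b,E)\}}\Big)^d\le n^C(C\log^2n)^d .
\]
Define the weight $\omega_s(B)\triangleq\prod_{l\in\calL}(s/t_l)^d$. Summing successively over $b_K,\dots,b_1$ gives
\[
\sum_{B\in G_s^K}\omega_s(B)\le\exp\big(C(d\log\log n+\log n)\big).
\]
There are $O(\log n)$ scales, and $\sum_{I\ne\emptyset}\binom n{|I|}^{-1}=n$. Together with \eqref{eq:EW}, this yields
\[
\E\sum_{s,I,B}\binom n{|I|}^{-1}4^{-K|I|}\,\omega_s(B)\,W(I,s,B)\le\exp\big(C(d\log\log n+\log n)\big).
\]
By Markov's inequality, with probability at least $1-1/n$ every summand is at most $n$ times the right side. Taking logarithms proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}

Let $k_0\triangleq\lfloor\gamma(d-1)/(\gamma-4)\rfloor$. We work on the intersection of $\calE_1$, the event in Proposition~\ref{prop:spread}, and $\{X^\top X\succeq\frac n2I_d\}$, which has probability $1-o(1)$. Take a feasible tuple with spread $k>0$, normalized as in \eqref{eq:normalized}, and define $J$ and $I$ as there.

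Since $\gamma>4$ and $d$ is fixed, \eqref{eq:spread} gives $|I|=O(1)$. Hence $\sum_{i\notin I}x_ix_i^\top\succeq\frac n4I_d$. For $i\notin I$ we have $|\ip{x_i}{\beta_l-\beta_1}|\le2\tau$, and so $\norm{\beta_l-\beta_1}\le4\tau$. Fix a deterministic $\tau$-net of the unit sphere, of size $O(\tau^{1-d})$, and let $b$ be a net point within $\tau$ of $\beta_1$. On $\calE_1$,
\[
|\ip{x_{\pi_l(j)}}b-y_j|\le\tau+5\tau\sqrt{8d\log n}\le\tau\log n\qquad\text{for all }j,l .
\]
Let $\Gamma_b$ be the graph on $[n]$ that joins $i$ and $i'$ when $|\ip{x_i-x_{i'}}b|\le2\tau\log n$. The rows $\pi_1(j),\dots,\pi_K(j)$ lie in one component of $\Gamma_b$, so $m_j$ is at most the size of the component of $\pi_1(j)$. It follows that $k$ is at most $n$ minus the number of components. If $k>k_0$, then $\Gamma_b$ contains a forest with $k_0+1$ edges.

For a fixed $b$ and a fixed such forest, revealing the vertices outward from the roots bounds the probability of this event by $(2\tau\log n)^{k_0+1}$. A union bound over net points and forests gives
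\[
O(\tau^{1-d})\,(2n^2\tau\log n)^{k_0+1}=n^{[\gamma(d-1)-(\gamma-4)(k_0+1)]/2+o(1)}=o(1).\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:ties}}

We may assume $\eta\le\sigma/2$. Fix a partition attaining $\ties_\eta(X\beta)$. Let $\beta_*=\beta$, and draw $\pi$ uniformly from the permutations that preserve every block. Write $\Prob_\pi$ for the law of the data and of the estimator.

Let $j,j'$ belong to a block $A$, and put $\pi'=\pi\circ(j\ j')$. Then $\pi'$ has the same distribution as $\pi$. The mean vectors under $\pi$ and $\pi'$ are at distance at most $\sqrt2\,\eta$, so $\Prob_\pi$ and $\Prob_{\pi'}$ differ by at most $\eta/\sigma$ in total variation. Therefore
\[
\E_\pi\Prob_\pi[\hat\pi(j)=\pi(j)]=\E_\pi\Prob_{\pi'}[\hat\pi(j)=\pi(j')]\le\E_\pi\Prob_\pi[\hat\pi(j)=\pi(j')]+\eta/\sigma .
\]
Averaging over $j'\in A$ bounds the right side by $1/|A|+\eta/\sigma$. So a block with $|A|\ge2$ contributes at least $|A|-1-|A|\eta/\sigma\ge(1-2\eta/\sigma)(|A|-1)$ expected mismatches. Summing over the blocks proves the lemma. \qed

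\subsection{Proof of Lemma~\ref{lem:dpp}}

Let $L=P/\epsilon$, and write $L_T$ for the principal submatrix indexed by $T$. For any square matrix $M$ we have $\sum_T\det M_T=\det(I+M)$. We can therefore sample $T$ with probability $\det L_T/\det(I+L)$. By Cramer's rule,
\[
\Prob[i\notin T]=\big((I+L)^{-1}\big)_{ii}=1-\frac{P_{ii}}{1+\epsilon}.
\]
Almost surely $P_T$ is invertible. Set $v=P_{\cdot,T}P_T^{-1}a_T$, where $P_{\cdot,T}$ consists of the columns indexed by $T$, and set $v=0$ if $T$ is empty. Then $v\in U$, $v_T=a_T$ and $\norm v^2=a_T^\top L_T^{-1}a_T/\epsilon$. All principal minors of $L+aa^\top$ are nonnegative, so the matrix determinant lemma gives
\[
1+\E\big[a_T^\top L_T^{-1}a_T\big]\le\frac{\sum_T\det(L+aa^\top)_T}{\det(I+L)}=1+a^\top(I+L)^{-1}a\le1+\norm a^2 .\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:second}}

Let $\beta,\beta'$ be independent uniform unit vectors, and put $r=\ip\beta{\beta'}$ and $\theta=\sqrt{1-r^2}$. Condition on $\beta$, $\beta'$ and the anchors. The groups are then independent, and each $f_\beta(\ip{x_i}\beta)$ in them has mean one. Hence
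\[
\E Z^2=\E\,(1+\Delta/g)^k,\qquad\Delta\triangleq\E_{z,z'}\big[f_\beta(z)(f_{\beta'}(z')-1)\big],
\]
where $z,z'$ are standard Gaussians with correlation $r$. Note that $\Delta\ge-1$.

\emph{Bounding $\Delta$.} Since $f_\beta$ is a density, $\Delta\le\sup_z\E[f_{\beta'}(z')-1\mid z]$. This is at most $2\ell/\eta$. For a second bound, observe that the conditional density of $z'$ with respect to $\mu$ is
\[
\kappa(z')=\frac1\theta\exp\Big(\frac{z'^2}2-\frac{(z'-rz)^2}{2\theta^2}\Big).
\]
As $\theta\le1$, this function is log-concave, and on $[-\lambda,\lambda]$ it is at most $\sqrt{\log n}/\theta$. Its oscillations over the cells therefore sum to at most $2\sqrt{\log n}/\theta$. The measures $f_{\beta'}d\mu$ and $\mu$ agree outside the cells and give each cell the same mass, which is at most $\ell$. Thus $\int\kappa\,(f_{\beta'}-1)\,d\mu\le2\ell\sqrt{\log n}/\theta$. Combining the two bounds with $g\ge n/(3k)$, we get
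\[
\E Z^2\le\E\Big(1+\frac\xi{\max\{\theta,\eta\}}\Big)^k,\qquad\xi\triangleq\frac{k\log^3n}{n^2}.
\]

\emph{Averaging over $\theta$.} The variable $\theta^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So $\Prob[\theta\le u]\le u^{d-1}$ for $0\le u\le1$. Let $\theta_0\triangleq\sqrt{k\xi}=n^{\delta-1+o(1)}$. By our assumptions, $\eta\le\xi\le\theta_0=n^{-\Omega(1)}$ and $k\le C(d-1)$. We consider three ranges.

\emph{Case I: $\theta\ge\theta_0$.} The integrand is at most $e^{k\xi/\theta_0}=e^{\theta_0}=1+o(1)$.

\emph{Case II: $\xi\le\theta<\theta_0$.} The contribution is at most $2^k\theta_0^{d-1}\le(2^C\theta_0)^{d-1}=o(1)$.

\emph{Case III: $\theta<\xi$.} Split according to $\max\{\theta,\eta\}\in(u/2,u]$, where $u$ runs over the $O(\log n)$ numbers $\xi2^{-h}$ in $[\eta,\xi]$. Each range contributes at most $(4\xi/u)^ku^{d-1}$. This is a monomial in $u$, so it is largest at $u=\xi$ or $u=\eta$. At $u=\xi$ it is at most $(4^C\xi)^{d-1}=n^{-\Omega(1)}$. At $u=\eta$, by \eqref{eq:k}, it is at most
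\[
n^{k(\gamma/2+\delta-2+o(1))-(d-1)\gamma/2}\le n^{-(\epsilon\gamma/2-o(1))(d-1)}=n^{-\Omega(1)} .
\]
Adding the three cases gives $\E Z^2\le1+o(1)$. The reverse inequality follows from $\E Z=1$. \qed

\end{document}
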